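# Nearly Linear Time Inference in Gaussian Processes with Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian process regression with the squared exponential kernel, polylogarithmically many inducing features give an accurate variational posterior if the inputs are concentrated relative to the lengthscale. We remove the restrictions on both the inputs and the likelihood. For $N$ arbitrary inputs in fixed dimension $D$, any lengthscale, and log-concave likelihoods such as the probit, logistic and Poisson, we construct a sparse variational approximation that is within $\epsilon$ of the posterior in KL-divergence and can be sampled in $N\log^{O(D)}(N/\epsilon)$ operations. The signal-to-noise ratio enters only through its logarithm, and hard constraints are covered in total variation. The proof rests on a new bound on posterior correlations, whose range we show grows at most as the square root of the *logarithm* of the number of observations and their precision.

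## 1. Introduction

Gaussian process priors are used for real-valued, binary, count and censored data. With Gaussian noise the posterior costs $O(N^3)$ operations, and otherwise it has no closed form. Sparse variational methods address both problems by conditioning on $M$ inducing variables (Titsias, 2009; Hensman et al., 2015). Burt et al. (2018) introduced eigenfunction features and proved that $M=O(\log N)$ suffices for regression with the squared exponential kernel and one-dimensional Gaussian inputs. They later treated inducing points, other kernels and higher dimensions (Burt et al., 2019, 2020).

These results support the hope that accurate inference costs little more than reading the data, but they have two limitations. They need a Gaussian likelihood. They also deteriorate when the data cover many lengthscales, as Burt et al. (2018, Section 3.3) point out. Large spatial classification and count problems meet both limitations at once.

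In this work we tile the input space with copies of the eigenfunction features and draw them block by block, using only nearby observations. We prove that this samples the posterior to any inverse polynomial accuracy at polylogarithmic cost per observation. The guarantee is worst-case over inputs, labels and lengthscales. It also gives nearly linear time algorithms for truncated normal distributions and support vector machines with this kernel.

## 2. Bounds on the Marginal Likelihood

Let $x_1,\dots,x_N\in\mathbb R^D$ be arbitrary. We absorb the lengthscales into the inputs and the kernel variance into the likelihood, so that $f\sim\mathcal{GP}(0,k)$ with $k(x,x')=e^{-|x-x'|^2/2}$. Up to a known constant, observation $i$ has likelihood $e^{-V_i(f(x_i))}$, where $V_i:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous. Write $\hat P$ for the posterior process, and

$$V(f)=\sum_iV_i(f(x_i)),\qquad Z=\mathbb E\,e^{-V(f)},\qquad \mathcal L=\log Z .$$

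One number $G\ge3$ measures how degenerate the likelihood is. Only $\log G$ will affect the cost.

**(A1)** Some $f_0$ in the reproducing kernel Hilbert space (RKHS) of $k$ has $\|f_0\|\le G$ and satisfies $V_i(f_0(x_i)+s)\le G$ for all $i$ and $|s|\le1/G$.

**(A2)** Each $V_i$ is finite, $V_i(0)\le G$, and the one-sided derivatives satisfy $|V_i'|\le G(1+V_i)$.

Condition (A2) does not involve the inputs. After $G$ is multiplied by 5 it implies (A1) with $f_0=0$. Condition (A1) also allows hard constraints.

Let $u\sim p=\mathcal N(0,I_M)$ be inducing features, jointly Gaussian with $f$. A distribution $q(u)$, not necessarily Gaussian, defines the process $Q=\int p(f\mid u)\,q(du)$ and the ELBO

$$\mathcal L_{lower}=-\mathbb E_QV(f)-KL(q\|p).\tag{1}$$

The gap $\mathcal L-\mathcal L_{lower}$ is the KL-divergence between the approximate and exact joint posteriors of $(u,f)$. It is therefore at least $KL(Q\|\hat P)$ (Matthews et al., 2016).

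Fix $\epsilon\in(0,1)$ and $T\ge\max(NG/\epsilon,1000)$, and put $\Gamma=T^9$. Define

$$\tilde V_i(t)=\min_s\,\{V_i(s)+\Gamma|t-s|\}.$$

This function is convex and $\Gamma$-Lipschitz. It equals $V_i$ on an interval and is affine on either side. Given $\Phi\in\mathbb R^{N\times M}$, define a finite-dimensional model by

$$U(u)=\tfrac12|u|^2+\sum_i\tilde V_i((\Phi u)_i),\qquad \pi\propto e^{-U},\qquad Z_\Phi=\mathbb E_p\,e^{-\sum_i\tilde V_i((\Phi u)_i)}.\tag{2}$$

As in the regression analysis of Burt et al. (2018), it is enough for the features to leave little variance unexplained.

**Lemma 1** *Assume (A1). Suppose that $M\le T^2$, that the rows of $\Phi$ have norm at most one, and that each $e_i=f(x_i)-(\Phi u)_i$ has prior variance at most $T^{-500}$. Let $q_0$ be within $T^{-95}$ of $\pi$ in total variation.*

*(a) We have $|\mathcal L-\log Z_\Phi|\le\epsilon/2$, and the process defined by $q_0$ is within $\epsilon$ of $\hat P$ in total variation.*

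*(b) If (A2) also holds, one evaluation of $U$ and $O(M)$ further operations turn a draw from $q_0$ into a draw from a distribution $q$ with $\mathcal L-\mathcal L_{lower}\le\epsilon$.*

Appendix A contains the proof. The remaining problem is to sample $\pi$ quickly.

## 3. Local Features and the Cost of Inference

The usual approximation cannot do this. If the inputs are far apart, the kernel matrix is nearly the identity, so $M$ must be of order $N$. For classification, the posterior is then nearly a product of $N$ non-Gaussian factors, and no Gaussian $q(u)$ is accurate. If the inputs are dense instead, the condition number of $\pi$ grows polynomially with $N$. One data set can have both properties. We therefore allow many features and a non-Gaussian $q(u)$, but make every computation local.

### 3.1. Connection to Screening and Nearest-Neighbour Approximations

Conditioning only on nearby variables goes back to Vecchia (1988). Schäfer et al. (2021a,b) prove nearly linear complexity for Gaussian models with homogeneously spread inputs and kernels that are elliptic Green's functions. Their results exclude the squared exponential kernel, for which screening at distances below the lengthscale fails (Stein, 2011). The method closest to ours is the sequential nearest-neighbour sampler of Cao and Katzfuss (2024) for truncated normal distributions. Deriving algorithms from decay of correlations is also standard for spin systems (Weitz, 2006).

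General decay bounds give a range that is polynomial in the condition number, both for banded matrices (Demko et al., 1984) and for log-concave graphical models (Cui et al., 2024). The mixing bound of Ascolani et al. (2024) for the Gibbs sampler has the same limitation. Guarantees for Gaussian approximations need an effective dimension that is small compared with $\sqrt N$ (Katsevich and Rigollet, 2024; Katsevich and Spokoiny, 2025). Gu et al. (2025) train Gaussian-kernel support vector machines in almost linear time, but restrict the radius of the data.

Our decay bound combines two classical tools, the covariance identity of Helffer and Sjöstrand (1994) and the exponential weights of Combes and Thomas (1973). The gain comes from applying the weights to the prior covariance instead of the posterior precision.

### 3.2. Local Eigenfunction Features

From now on take

$$T=\max\{NG/\epsilon,\ (2D)^{C_0D}\},\qquad \Lambda=\lceil1000\log T\rceil,$$

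where the absolute constant $C_0$ is large enough that $(8\Lambda^3)^D\le T$. Then $\Lambda\ge1000D$. We use three lengths,

$$h=\Lambda^{-1/2},\qquad r=2\Lambda^{1/2},\qquad R=\Lambda^{3/2}.$$

Distances compared with $r$ or $R$ are measured in the maximum norm.

Let $g(x,x')=e^{-|x-x'|^2/4}$ and let $\mu_z$ be the density of $\mathcal N(z,I/2)$. With $c^2=h^D/(1+e^{-\Lambda})$, define

$$\bar k(x,x')=c^2\sum_{z\in h\mathbb Z^D}\sqrt{\mu_z(x)}\;g(x,x')\,\sqrt{\mu_z(x')}.\tag{3}$$

Lemma 2 below shows that $k-\bar k$ is a covariance function. The prior can thus be realised exactly as

$$f=c\sum_z\sqrt{\mu_z}\,g_z+f_{rem},$$

with independent $g_z\sim\mathcal{GP}(0,g)$ and $f_{rem}\sim\mathcal{GP}(0,k-\bar k)$.

Let $(\lambda_m,\phi_m)$, $m\in\mathbb N_0^D$, be the Hermite eigenpairs of $g$ with respect to $\mu_0$. We attach the features of Burt et al. (2018) to each $g_z$:

$$u_{z,m}=\lambda_m^{-1/2}\int g_z(x)\,\phi_m(x-z)\,\mu_z(x)\,dx .$$

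These are independent standard normal variables, and

$$\psi_{z,m}(x):=\operatorname{cov}(u_{z,m},f(x))=c\sqrt{\lambda_m\mu_z(x)}\;\phi_m(x-z).$$

Local Hermite expansions play a similar role in the fast Gauss transform (Greengard and Strain, 1991).

**Lemma 2** *The kernel $k-\bar k$ is positive semidefinite. For every $x$,*

$$\sum_{|z-x|_\infty\le r}\ \sum_{m\in\{0,\dots,\Lambda-1\}^D}\psi_{z,m}(x)^2\ \ge\ 1-e^{-\Lambda/2}.$$

The proof is in Appendix B. Call a centre $z$ *active* if it is within $r$ of an input. Our inducing features are the $u_{z,m}$ with $z$ active and $m\in\{0,\dots,\Lambda-1\}^D$. Set

$$\Phi_{i,(z,m)}=\psi_{z,m}(x_i)\,\mathbf 1\{|x_i-z|_\infty\le r\}.$$

Each row has at most $(5\Lambda^2)^D\le T$ nonzero entries, and $M\le T^2$. Moreover, $(\Phi u)_i$ is an orthogonal projection of $f(x_i)$. So Lemma 2 gives the remaining hypotheses on $\Phi$ in Lemma 1.

### 3.3. The Approximate Posterior

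Partition $\mathbb R^D$ into cubes of side $R$. Number those containing active centres $b=1,\dots,n$ in any order. Let $u_b$ collect the features centred in cube $b$, and let $I_b$ index the inputs within $2R$ of it. Let $\pi_b$ be the distribution (2) with only the observations in $I_b$ retained. Our approximation is

$$q_*(u)=\prod_{b=1}^n\pi_b(u_b\mid u_1,\dots,u_{b-1}).\tag{4}$$

To sample factor $b$, we draw jointly all undetermined features centred within $r$ of an input in $I_b$, and keep only $u_b$. This is a log-concave sampling problem in at most $(8\Lambda^3)^D$ dimensions.

We count real arithmetic, elementary functions, rounding, scalar random draws and evaluations of $\tilde V_i$ as single operations.

**Theorem 3** *There is an absolute constant $C$ with the following property. For any inputs, any likelihoods satisfying (A1) and any $\epsilon\in(0,1)$, a randomised algorithm uses at most*

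$$N\,\big(D+\log(NG/\epsilon)\big)^{CD}\tag{5}$$

*operations and returns a draw from a distribution $q(u)$ whose process $Q$ is within $\epsilon$ of $\hat P$ in total variation. If (A2) also holds, then at the same cost one can ensure*

$$KL(Q\|\hat P)\le\mathcal L-\mathcal L_{lower}\le\epsilon .$$

*For $\epsilon/N\le\gamma\le1$, using $\gamma^{-2}$ times as many operations gives $\mathcal L/N$ to within $\gamma$ with probability at least $1-\epsilon$.*

When $G/\epsilon$ is polynomial in $N$, the cost (5) is $N\operatorname{polylog}N$ for fixed $D$. It remains $N^{1+o(1)}$ for $D=o(\log N/\log\log N)$. Section 4 explains why the theorem holds, and Appendix D completes the proof.

### 3.4. Examples: Classification, Counts and Constraints

For logistic and probit classification with kernel variance $v$, condition (A2) holds with $G=O(1+\sqrt v)$, whatever the labels. For Gaussian, Laplace, quantile and Poisson likelihoods, it holds with $G$ polynomial in $v$, the largest response and the inverse noise scale.

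Now condition $f$ to be nonnegative at every input. Then (A1) holds with $f_0=\sum_ik(\cdot,x_i)$ and $G=\max(N,3)$, so Theorem 3 covers this $N$-dimensional truncated normal distribution.

Sampling at low temperature gives an optimisation result. It includes the hinge loss, and so support vector machines without an intercept.

**Corollary 4** *Let the $V_i\ge0$ be convex and $G$-Lipschitz, with $V_i(0)\le G$. With a number of operations of the form (5), and with probability at least $1-\epsilon$, one can find a linear combination of the $\psi_{z,m}$ that minimises $\frac12\|f\|^2+V(f)$ over the whole RKHS to within $\epsilon$.*

The constants in these results are far too large for direct implementation, and we have not optimised them.

## 4. Bounds on Posterior Correlations

Approximation (4) is accurate because distant observations have almost no influence. We state this first for the exact posterior. Test inputs can be included as observations with $V_i=0$.

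**Theorem 5** *Let $F_1,F_2:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\sigma_{ij}$ be the posterior covariance of $F_1(f(x_i))$ and $F_2(f(x_j))$.*

*(a) For the squared exponential kernel, if every $V_l'$ is $\kappa$-Lipschitz with $\kappa\ge1$, then*

$$|\sigma_{ij}|\le10\kappa N^2\exp\left(-\frac{|x_i-x_j|}{\sqrt{2\log(6N\kappa)}}\right).$$

*(b) For the unit-variance Matérn kernel with spectral density proportional to $(\alpha^2+|\omega|^2)^{-\nu-D/2}$, and any $V_l$ as in Section 2 with $Z>0$,*

$$|\sigma_{ij}|\le2\exp\left(-\alpha\sin\Big(\frac{\pi}{4\nu+2D}\Big)\,|x_i-x_j|\right).$$

The reason is as follows. Weighting site $i$ by $e^{a\cdot x_i}$ leaves the Hessian of the likelihood unchanged, because it is diagonal. The same weighting rotates the spectral density of the squared exponential kernel by the phase $a\cdot\omega$. Its real part stays positive up to frequencies of order $1/|a|$, where the density has already fallen to $e^{-\Omega(1/|a|^2)}$. So even a very precise likelihood cannot exploit the negative part.

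The algorithm needs decay to persist after some features have been fixed. This is the purpose of (3): every summand carries the factor $g$, so the argument applies to the sum over any subset of centres.

For a set $S$ of active centres, let $\Phi_S$ denote the corresponding columns of $\Phi$. For a family of functions $W=(W_i)_{i\le N}$, put

$$A_S(W)=\log\mathbb E_p\exp\Big(-\sum_iW_i((\Phi_Su_S)_i)\Big).$$

**Lemma 6** *Let $W$ and $\bar W$ be families of convex $\Gamma$-Lipschitz functions. Let $I,J$ be index sets with $|x_i-x_j|_\infty\ge R$ for all $i\in I$ and $j\in J$. Write $W^I$ for the family equal to $\bar W$ on $I$ and to $W$ elsewhere. Then for every $S$,*

$$\big|A_S(W^{I\cup J})-A_S(W^I)-A_S(W^J)+A_S(W)\big|\le T^{-100}.$$

Changing $u_b$ shifts the likelihood terms near cube $b$. Lemma 6 says that the effect of this shift is almost the same with and without the distant observations. Both results are proved in Appendix C.

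For Matérn kernels we obtain only the decay bound. A neighbourhood of fixed size can require polynomially many features there, so our argument does not give a nearly linear time sampler.

## Appendix A. Proof of Lemma 1

**Proof of (a)** Write $\tilde V(f)=\sum_i\tilde V_i(f(x_i))$ and $\tilde Z=\mathbb Ee^{-\tilde V(f)}\ge Z$, and define $\tilde V(\Phi u)$ similarly. Let $K$ be the kernel matrix. Represent the values of $f$ and $f_0$ at the inputs as $t=K^{1/2}w$ and $t^0=K^{1/2}w_0$, where $w\sim\mathcal N(0,I_N)$ and $|w_0|\le G$.

The rows of $K^{1/2}$ have unit norm. By (A1), $V\le NG$ on the cube of half-side $1/(G\sqrt N)$ about $w_0$. Hence

$$Z\ge e^{-NG-(G+1)^2/2}\big(G\sqrt{\pi N/2}\big)^{-N}\ge e^{-T^3}.$$

Put $\tau=T^{-4}$ and suppose that $\tilde V\le2T^3$ at $t$. Let $s_i$ attain the minimum defining $\tilde V_i(t_i)$. Then $|t_i-s_i|\le2T^3/\Gamma\le\tau/G$. Since

$$(1-\tau)t_i+\tau t_i^0=(1-\tau)s_i+\tau\Big(t_i^0+\frac{1-\tau}{\tau}(t_i-s_i)\Big),$$

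convexity and (A1) show that $V_i$ is at most $\tilde V_i(t_i)+\tau G$ at this point. Also $|(1-\tau)w+\tau w_0|^2\le|w|^2+\tau G^2$. The substitution $w\mapsto(1-\tau)w+\tau w_0$ therefore gives

$$Z\ge(1-\tau)^Ne^{-\tau(NG+G^2/2)}\big(\tilde Z-e^{-2T^3}\big)\ge(1-4T^{-2})\tilde Z .$$

Next, $\max_i|e_i|\le T^{-125}$ outside an event of prior probability at most $2N\exp(-T^{250}/2)\le e^{-2T^3}$. When this inequality holds, $|\tilde V(f)-\tilde V(\Phi u)|\le T^{-115}$. All potentials are nonnegative and $\tilde V\le V$, so

$$\mathbb E\big|e^{-V(f)}-e^{-\tilde V(\Phi u)}\big|\le(\tilde Z-Z)+2T^{-115}\tilde Z+e^{-2T^3}\le6T^{-2}Z .$$

Thus $|\log(Z/Z_\Phi)|\le7T^{-2}$, and the joint posterior is within $6T^{-2}$ of $\pi(u)p(f\mid u)$ in total variation. Replacing $\pi$ by $q_0$ adds at most $T^{-95}$. ■

**Proof of (b)** We first record a standard tail bound. Translate so that $U$ has minimum zero at the origin. Then $U(u/2)\le U(u)/2$, which gives $\mathbb E_\pi e^{U/2}\le2^M$. In the original coordinates, Markov's inequality yields

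$$\pi(U>\min U+s)\le2^Me^{-s/2}.\tag{6}$$

Since $U(0)\le NG\le T$, we get $\pi(U>T^3)\le T^{-100}$.

Draw $u\sim q_0$ and replace it by $0$ if $U(u)>T^3$. The resulting law $q_1$ has total variation distance $\theta\le T^{-90}$ from $\pi$. Add independent noise $\xi$, uniform on $[-T^{-16},T^{-16}]^M$, and let $q$ be the final law. On $\{U\le T^3\}$, the noise changes $U$ by at most $(|u|+|\xi|+N\Gamma)|\xi|\le2T^{-5}$.

Write $q_1=(1-\theta)\nu_0+\theta\nu_1$ with $(1-\theta)\nu_0\le\pi$. Both parts are supported on $\{U\le T^3\}$.

- Every translate of $\nu_0$ by a possible value of $\xi$ has divergence at most $-\log(1-\theta)+2T^{-5}$ from $\pi$.
- For fixed $u\in\{U\le T^3\}$, the law of $u+\xi$ has divergence at most $16M\log T+T^3+1+\frac M2\log2\pi\le2T^3$ from $\pi$.

By convexity of the divergence, $KL(q\|\pi)\le T^{-4}$.

On the support of $q$ we have $U\le2T^3$, so $\tilde V_i(t)\le2T^3$ at $t=(\Phi u)_i$. If the minimiser $s$ defining $\tilde V_i(t)$ differed from $t$, then $V_i$ would have a subgradient of magnitude $\Gamma$ at $s$. This contradicts (A2), because $V_i(s)\le2T^3$. Hence $\tilde V_i(t)=V_i(t)$.

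By (A2), $\log(1+V_i)$ is $G$-Lipschitz, so

$$V_i(f(x_i))-\tilde V_i((\Phi u)_i)\le(1+2T^3)\big(e^{G|e_i|}-1\big).$$

Given $u$, the variable $e_i$ is Gaussian with standard deviation at most $T^{-250}$ and mean at most $T^{-250}|u|$ in magnitude. Here $|u|\le2T^{3/2}$. It follows that $\mathbb E_Q[V(f)-\tilde V(\Phi u)]\le T^{-4}$. Finally, (1) and (2) give

$$\mathcal L-\mathcal L_{lower}=KL(q\|\pi)+\mathbb E_Q[V(f)-\tilde V(\Phi u)]+\log(Z/Z_\Phi)\le2T^{-4}+7T^{-2}\le\epsilon.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

**Proof** Completing the square shows that

$$\sqrt{\mu_z(x)}\,g(x,x')\sqrt{\mu_z(x')}=k(x,x')\,\mu_z\big((x+x')/2\big).$$

Poisson summation then gives

$$(1+e^{-\Lambda})\,\bar k(x,x')=k(x,x')\sum_{\xi\in(2\pi/h)\mathbb Z^D}e^{-|\xi|^2/4}\,e^{\mathrm i\xi\cdot(x+x')/2}.\tag{7}$$

Take finitely many points $y_l$ and real weights $w_l$. Put $\hat w(\omega)=\sum_lw_le^{\mathrm i\omega\cdot y_l}$, and let $\varphi$ be the standard normal density on $\mathbb R^D$. Then

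$$\sum_{l,m}w_lw_m\,k(y_l,y_m)\,e^{\mathrm i\xi\cdot(y_l+y_m)/2}=\int\hat w(\omega+\xi/2)\,\overline{\hat w(\omega-\xi/2)}\,\varphi(\omega)\,d\omega .$$

We have $\varphi(\omega)=e^{|\xi|^2/8}\sqrt{\varphi(\omega+\xi/2)\varphi(\omega-\xi/2)}$. By the Cauchy–Schwarz inequality, the modulus of the integral is at most $e^{|\xi|^2/8}$ times its value at $\xi=0$. Moreover,

$$\sum_{\xi\ne0}e^{-|\xi|^2/8}=\Big(\sum_{j\in\mathbb Z}e^{-\pi^2j^2\Lambda/2}\Big)^D-1\le e^{-\Lambda}.$$

Together with (7), this shows that $k-\bar k$ is positive semidefinite.

The sum in the lemma is $(1+e^{-\Lambda})^{-1}$ times a product of $D$ one-dimensional sums of the form

$$\sum_{|z-x|\le r}\ \sum_{m<\Lambda}h\,\lambda_m\,\mu_z(x)\,\phi_m(x-z)^2 .$$

In one dimension, $\lambda_m=(1-B)B^m$ with $B=3-2\sqrt2<e^{-1.7}$, and $\mu_0(x)\phi_m(x)^2=2^{1/4}\chi_m(2^{1/4}x)^2$, where $\chi_m$ is the orthonormal Hermite function (Rasmussen and Williams, 2006, Section 4.3). Cramér's bound $\chi_m^2\le1.19/\sqrt\pi$, also used by Burt et al. (2018), gives $\mu_0\phi_m^2\le1$.

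Without restrictions on $z$ and $m$, the one-dimensional sum is $\sum_zh\mu_z(x)\ge1-e^{-\Lambda}$, by Poisson summation. The terms with $|z-x|\le r$ and $m\ge\Lambda$ contribute at most $(2r+h)B^\Lambda\le e^{-\Lambda}$. Those with $|z-x|>r$ contribute at most

$$e^{-r^2/2}\sum_zh\,\pi^{-1/2}e^{-(x-z)^2/2}\le2e^{-2\Lambda}.$$

The required sum is therefore at least $(1-3e^{-\Lambda})^D/(1+e^{-\Lambda})\ge1-e^{-\Lambda/2}$. ■

## Appendix C. Proofs of Theorem 5 and Lemma 6

For an $N\times N$ matrix $\Sigma$ and $a\in\mathbb R^D$, let $\Sigma_a$ have entries $\Sigma_{lm}e^{a\cdot(x_l-x_m)}$. We first show that a Gaussian factor keeps this matrix almost positive.

**Lemma 7** *Let $\Sigma_{lm}=H_{lm}\,g(x_l,x_m)$, where $H$ is positive semidefinite with diagonal entries at most one. If $L\ge3$ and $|a|\le L^{-1/2}$, then $w^T\Sigma_aw\ge-Ne^{-L/2}|w|^2$ for all $w\in\mathbb R^N$.*

**Proof** Let $\omega\sim\mathcal N(0,I/2)$. For $d\in\mathbb R^D$,

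$$e^{-|d|^2/4+a\cdot d}=e^{|a|^2}e^{-|d-2a|^2/4}=e^{|a|^2}\,\mathbb E\big[e^{-2\mathrm ia\cdot\omega}e^{\mathrm i\omega\cdot d}\big].$$

The quantity $F(\omega)=\sum_{l,m}w_lw_mH_{lm}e^{\mathrm i\omega\cdot(x_l-x_m)}$ lies in $[0,N|w|^2]$. Taking real parts,

$$w^T\Sigma_aw=e^{|a|^2}\,\mathbb E[\cos(2a\cdot\omega)F(\omega)]\ge-e^{1/L}N|w|^2\,\Pr(|2a\cdot\omega|>\pi/2).$$

The probability is at most $e^{-\pi^2L/16}$, and $1/L-\pi^2L/16\le-L/2$ for $L\ge3$. ■

The next lemma converts such positivity into decay of correlations for a non-Gaussian posterior.

**Lemma 8** *Let $t\in\mathbb R^N$ have the law $\mathcal N(0,\Sigma)$ reweighted by $\exp(-\sum_lW_l(t_l))$, where each $W_l$ is convex with $\kappa$-Lipschitz derivative. Let $F_1,F_2$ be 1-Lipschitz. Then*

$$|\operatorname{cov}(F_1(t_i),F_2(t_j))|\le\beta\,e^{-a\cdot(x_i-x_j)}$$

*in each of the following cases.*

*(a) If $w^T\Sigma_aw\ge-|w|^2/(2\kappa)$ for all $w$, one may take $\beta=\|\Sigma_a\|(1+2\kappa\|\Sigma_a\|)$.*

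*(b) If $\Sigma$ has unit diagonal, $w^T\Sigma_aw\ge0$, and $(v^T\Sigma_aw)^2\le2(v^T\Sigma_av)(w^T\Sigma_aw)$ for all $v,w$, one may take $\beta=2$.*

**Proof** By mollification we may assume that all functions are smooth. Write $\Sigma=\Psi\Psi^T$ and $t=\Psi u$. Then $u$ has density $\rho\propto e^{-Y}$, where

$$\nabla^2Y=I+\Psi^T\Omega\Psi,\qquad \Omega=\operatorname{diag}(W_l''(t_l)),\qquad 0\preceq\Omega\preceq\kappa I .$$

Let $\mathcal G=-\Delta+\nabla Y\cdot\nabla$. This is a nonnegative self-adjoint operator on $L^2(\rho)$, and it acts componentwise on vector fields. Inner products below are in $L^2(\rho)$. For smooth $Y$ with Hessian bounded above and below by positive constants, the identity of Helffer and Sjöstrand (1994) states that Lipschitz functions $X_1,X_2$ of $u$ satisfy

$$\operatorname{cov}(X_1,X_2)=\big\langle\nabla X_1,\,(\mathcal G+\nabla^2Y)^{-1}\nabla X_2\big\rangle .$$

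Let $\mathbf e_l$ be the coordinate vectors. Put $b_1=F_1'(t_i)\mathbf e_i$ and $b_2=F_2'(t_j)\mathbf e_j$, both of norm at most one. The covariance equals $\langle b_1,s\rangle$ with $s=\Psi(\mathcal G+\nabla^2Y)^{-1}\Psi^Tb_2$.

Let $\mathcal R=(1+\mathcal G)^{-1}$, so $0\preceq\mathcal R\preceq1$. Since $\mathcal R$ commutes with constant matrices, the definition of $s$ rearranges to

$$s=(\Sigma\otimes\mathcal R)(b_2-\Omega s).$$

Multiply by $E=\operatorname{diag}(e^{a\cdot(x_l-x_j)})$, which fixes $b_2$ and commutes with $\Omega$. With $\tilde s=Es$ and $\mathcal K=\Sigma_a\otimes\mathcal R$, we obtain

$$\tilde s=\mathcal K(b_2-\Omega\tilde s),\qquad \operatorname{cov}(F_1(t_i),F_2(t_j))=e^{-a\cdot(x_i-x_j)}\langle b_1,\tilde s\rangle.\tag{8}$$

If $P$ is the symmetric part of $\Sigma_a$, then $P\otimes\mathcal R$ is the symmetric part of $\mathcal K$.

*(a)* Here $P\otimes\mathcal R\succeq-1/(2\kappa)$ and $\|\mathcal K\|\le\|\Sigma_a\|$. For $y=\Omega\tilde s$, equation (8) gives

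$$\frac{\|y\|^2}{\kappa}\le\langle y,\tilde s\rangle=\langle y,\mathcal Kb_2\rangle-\langle y,\mathcal Ky\rangle\le\|\Sigma_a\|\,\|y\|+\frac{\|y\|^2}{2\kappa}.$$

So $\|y\|\le2\kappa\|\Sigma_a\|$, and (8) gives $\|\tilde s\|\le\beta$.

*(b)* The hypothesis gives $\Sigma_a=P^{1/2}OP^{1/2}$ for a matrix $O$ with $\|O\|\le\sqrt2$. Hence $|\langle y',\mathcal Ky\rangle|\le\sqrt2\,\|y'\|_*\|y\|_*$, where $\|y\|_*^2=\langle y,\mathcal Ky\rangle$. The unit diagonal gives $\|b_1\|_*,\|b_2\|_*\le1$. For $y=b_2-\Omega\tilde s$ we have $\tilde s=\mathcal Ky$, so

$$\|y\|_*^2=\langle b_2,\tilde s\rangle-\langle\Omega\tilde s,\tilde s\rangle\le\langle b_2,\mathcal Ky\rangle\le\sqrt2\,\|y\|_* .$$

Thus $\|y\|_*\le\sqrt2$ and $|\langle b_1,\mathcal Ky\rangle|\le2$. ■

**Proof of Theorem 5** Let $K$ be the kernel matrix and take $a$ in the direction of $x_i-x_j$.

*(a)* Since $k=g^2$, Lemma 7 applies to $K$ with $L=2\log(6N\kappa)$ and $|a|=L^{-1/2}$. It gives $w^TK_aw\ge-|w|^2/(6\kappa)$. Also $\|K_a\|\le Ne^{|a|^2/2}\le2N$. Now apply Lemma 8(a).

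*(b)* Let $\hat k$ be the spectral density and take $|a|=\alpha\sin(\pi/(4\nu+2D))<\alpha$. Shifting the contour shows that $k(x,x')e^{a\cdot(x-x')}$ has Fourier density $\hat k(\omega+\mathrm ia)$. The arithmetic–geometric mean inequality gives

$$\big|\arg(\alpha^2-|a|^2+|\omega|^2+2\mathrm ia\cdot\omega)\big|\le\arctan\frac{|a|}{\sqrt{\alpha^2-|a|^2}}=\frac{\pi}{4\nu+2D}.$$

So $\hat k(\omega+\mathrm ia)$ has argument at most $\pi/4$ in magnitude, and its modulus is at most $\sqrt2$ times its real part. For real $v,w$, with $\hat w(\omega)=\sum_lw_le^{\mathrm i\omega\cdot x_l}$,

$$v^TK_aw=\int\hat v\,\overline{\hat w}\;\hat k(\omega+\mathrm ia)\,d\omega,\qquad w^TK_aw=\int|\hat w|^2\operatorname{Re}\hat k(\omega+\mathrm ia)\,d\omega .$$

The Cauchy–Schwarz inequality now gives the hypothesis of Lemma 8(b). That bound does not depend on $\kappa$. To treat general $V_l$, apply it to their Moreau envelopes, which increase to $V_l$, and use dominated convergence. ■

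**Proof of Lemma 6** We compare $\Sigma=\Phi_S\Phi_S^T$ with its untruncated version

$$\bar\Sigma_{ij}=\sum_{z\in S}\sum_{m\in\mathbb N_0^D}\psi_{z,m}(x_i)\psi_{z,m}(x_j)=g(x_i,x_j)\,c^2\sum_{z\in S}\sqrt{\mu_z(x_i)\mu_z(x_j)} .$$

This matrix has the form required by Lemma 7. By Lemma 2, each full feature vector has norm at most one, and truncation changes it by at most $e^{-\Lambda/4}$. Hence $|\Sigma_{ij}-\bar\Sigma_{ij}|\le2e^{-\Lambda/4}$.

Let $a$ be $\pm\Lambda^{-1/2}$ times a coordinate vector. If $|x_i-x_j|_\infty\le2r$, the weight $e^{a\cdot(x_i-x_j)}$ is at most $e^4$. Otherwise $\Sigma_{ij}=0$, and $|(\bar\Sigma_a)_{ij}|\le e^{-d^2/4+d}\le e^{-\Lambda}$, where $d=|x_i-x_j|>4\sqrt\Lambda$. With Lemma 7 this yields

$$w^T\Sigma_aw\ge-111Ne^{-\Lambda/4}|w|^2,\qquad \|\Sigma_a\|\le e^4N.\tag{9}$$

Convolve all the $W_i$ and $\bar W_i$ with a centred Gaussian of standard deviation $e^{-\Lambda/8}$. This changes each of the four values of $A_S$ by at most $N\Gamma e^{-\Lambda/8}\le T^{-115}$. The functions remain convex and $\Gamma$-Lipschitz, and their second derivatives are at most $\kappa=\Gamma e^{\Lambda/8}$. By (9), the hypothesis of Lemma 8(a) holds.

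Interpolate linearly from $W$ to $\bar W$, with parameter $\theta_1$ on $I$ and $\theta_2$ on $J$. This preserves convexity and the curvature bound. The mixed difference is the integral over $[0,1]^2$ of

$$\partial_{\theta_1}\partial_{\theta_2}A_S=\sum_{i\in I,\,j\in J}\operatorname{cov}\big((\bar W_i-W_i)(t_i),\,(\bar W_j-W_j)(t_j)\big),$$

with the covariance taken under the interpolated posterior.

For each pair $i,j$ we can choose $a$ so that $a\cdot(x_i-x_j)\ge R\Lambda^{-1/2}=\Lambda$. Lemma 8(a) then bounds the sum in magnitude by

$$N^2(2\Gamma)^2\,e^4N(1+2\kappa e^4N)\,e^{-\Lambda}\le T^{-800}.$$

Finally, $4T^{-115}+T^{-800}\le T^{-100}$. ■

## Appendix D. Proofs of Theorem 3 and Corollary 4

We use the following special case of the results of Lovász and Vempala (2006).

**Fact 9** *There is an absolute constant $C_1$ with the following property. Let $W:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz with $L\ge1$, and let $0<\delta<1/10$. With $(d\log(L/\delta))^{C_1}$ operations and evaluations of $W$, one can sample the density proportional to $e^{-|w|^2/2-W(w)}$ to within $\delta$ in total variation. For $\delta\le\gamma\le1$, with $\gamma^{-2}$ times as many, one can find the logarithm of its normalising constant to within $\gamma$ with probability at least $1-\delta$.*

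Such a density has its mode within $L$ of the origin, and its covariance lies between $I/\operatorname{poly}(d,L)$ and $I$. So the optimisation and rounding steps of those algorithms cost only a polynomial in $d$ and $\log(L/\delta)$.

**Proof of Theorem 3** Put $\delta=T^{-100}$.

*Accuracy of (4).* Fix $b$ and any values of $u_1,\dots,u_{b-1}$. Let $S$ be the set of active centres in later cubes. Let $W[u_b]$ be the family $\tilde V_i(\,\cdot+m_i)$, where $m_i$ is the contribution of $u_1,\dots,u_b$ to $(\Phi u)_i$. Let $W^{loc}[u_b]$ be the same family with the functions outside $I_b$ replaced by zero. Then

$$\pi(u_b\mid u_{<b})\propto p(u_b)\,e^{A_S(W[u_b])},\qquad \pi_b(u_b\mid u_{<b})\propto p(u_b)\,e^{A_S(W^{loc}[u_b])}.$$

All these functions are convex and $\Gamma$-Lipschitz. Changing $u_b$ affects only inputs within $r$ of cube $b$, and these are at least $2R-r\ge R$ from every input outside $I_b$. By Lemma 6, the difference $A_S(W[u_b])-A_S(W^{loc}[u_b])$ stays within $\delta$ of its value at $u_b=0$.

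The two normalised conditional densities therefore have ratio in $[e^{-2\delta},e^{2\delta}]$ everywhere. Multiplying over $b$ gives

$$\sup_u\left|\log\frac{q_*(u)}{\pi(u)}\right|\le2n\delta.\tag{10}$$

*Sampling.* The features involved in step $b$ have centres in a cube of side $7R$. There are at most $(7R/h+1)^D\Lambda^D\le(8\Lambda^3)^D$ of them. Their conditional density has the form in Fact 9 with $L=N\Gamma$, whatever the earlier draws were.

Sample each step to accuracy $\delta$. Since $n\le M\le T^2$, inequality (10) shows that the output law $q_0$ is within $3n\delta\le T^{-95}$ of $\pi$. Lemma 1 now gives both the total variation bound and the KL bound.

*Cost.* Sorting the inputs into cubes and forming $\Phi$ by the Hermite recurrence takes $N\Lambda^{O(D)}$ operations. Step $b$ uses $\Lambda^{O(D)}$ density evaluations, each costing $|I_b|\Lambda^{O(D)}$. Every $I_b$ is nonempty, and each input belongs to at most $6^D$ of these sets. The total is $N\Lambda^{O(D)}$, with absolute implied constants. Since $\Lambda=O(\log(NG/\epsilon)+D\log2D)$, this is at most (5).

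*Marginal likelihood.* Group the inputs by the cube containing them, giving nonempty sets $J_1,\dots,J_{n'}$ with $n'\le N$. For an index set $J$, let $A(J)$ be the value of $\log Z_\Phi$ when only the observations in $J$ are retained. Let $B_b$ consist of the members of $J_1\cup\dots\cup J_{b-1}$ within $2R$ of the cube of $J_b$.

Expand $\log Z_\Phi$ as a telescoping sum over the groups and apply Lemma 6 to each increment. This gives

$$\Big|\log Z_\Phi-\sum_{b=1}^{n'}\big(A(J_b\cup B_b)-A(B_b)\big)\Big|\le N\delta .$$

Each term is the logarithm of an integral in at most $(8\Lambda^3)^D$ dimensions. Estimate each to within $\gamma/8$ by Fact 9, at total cost $\gamma^{-2}N\Lambda^{O(D)}$. By Lemma 1(a), with probability at least $1-2N\delta\ge1-\epsilon$, the error in $\mathcal L$ is at most $\gamma N/4+N\delta+\epsilon/2\le\gamma N$. ■

**Proof of Corollary 4** Let $U_0(w)=\frac12|w|^2+\sum_iV_i((\Phi w)_i)$. The sampler for $\pi$ used only that the potentials are convex and $\Gamma$-Lipschitz. Run it with the potentials $t\mapsto T^8V_i(t/T^4)$, for which $U(u)=T^8U_0(u/T^4)$, and set $w=u/T^4$. By (6) with $s=T^3$, with probability at least $1-\epsilon$,

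$$U_0(w)\le\min U_0+T^{-5}.$$

In particular $|w|^2\le4T$.

For a centred variable $\zeta$ jointly Gaussian with $(u,f)$ under the prior, the function $\operatorname{cov}(f(\cdot),\zeta)$ has RKHS norm at most the standard deviation of $\zeta$. Every element of the RKHS arises in this way with equality.

Taking $\zeta=w^Tu$, with $w$ fixed, shows that $\hat f=\sum w_{z,m}\psi_{z,m}$ satisfies

$$\|\hat f\|\le|w|,\qquad |\hat f(x_i)-(\Phi w)_i|=|\operatorname{cov}(e_i,\zeta)|\le T^{-250}|w|.$$

Conversely, let $\zeta$ represent the minimiser $f^*$ with equality, noting that $\|f^*\|^2\le2NG$. Then $w^*=\operatorname{cov}(u,\zeta)$ satisfies $|w^*|\le\|f^*\|$ and $|f^*(x_i)-(\Phi w^*)_i|\le T^{-250}\|f^*\|$. Since the $V_i$ are $G$-Lipschitz,

$$\tfrac12\|\hat f\|^2+V(\hat f)\le U_0(w^*)+T^{-5}+T^{-240}\le\tfrac12\|f^*\|^2+V(f^*)+\epsilon.\qquad\blacksquare$$
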